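# Kleene Algebra Modulo a Random Oracle

Claude

*Autonomous unpublished manuscript*

### Deciding Copyless Programs without Weakest Preconditions

**Abstract.** Kleene algebra modulo theories (KMT) decides equivalence under a tracing semantics when tests have weakest preconditions that do not grow. The familiar ways of violating this requirement produce counter machines. We ask whether that outcome is forced once programs may use arbitrarily many variables.

Let $P$ be a set of naturals. Unless $P$ is ultimately periodic, adding the *test* $x\in P$ to incrementing naturals makes equivalence undecidable. Yet for almost every $P$, adding an *action* that overwrites $x$ with the answer leaves equivalence decidable relative to $P$.

More generally, we consider string variables with copyless assignments, regular tests, and a finite-valued hash $f$ that overwrites its argument. From two programs we compute a condition on finitely many values of $f$ that characterizes their equivalence for all *generic* $f$. Almost all functions are generic, and some computable ones are. Over a binary alphabet, deciding whether equivalence has positive probability is Tower-complete. We also obtain a decidable class of copyless, equality-free uninterpreted programs with unrestricted recomputation.

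## 1 Introduction

Greenberg, Beckett, and Campbell [6] turn a client's primitive tests and actions into a Kleene algebra with tests (KAT) whose equivalence problem is decidable. Their running example, $\mathsf{IncNat}$, has arbitrarily many natural-valued variables, actions $x:=n$ and $\mathsf{inc}_x$, and tests $x>n$. They rule out two extensions of it, decrement and comparison of variables. Each violates the hypothesis of their framework, and each yields counter machines.

Must these two failures go together? A single stack is decidable, so the question is about data types that, like $\mathsf{IncNat}$, come with any number of variables that can be initialized. We show that growing preconditions do force undecidability in considerable generality. We also exhibit a large family of theories that lack weakest preconditions altogether and are decidable anyway.

### 1.1 What does pushback require?

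KAT terms are built from actions and Boolean combinations of tests using $+$, $\cdot$, and ${}^*$. In the *tracing semantics*, a term denotes its set of runs $\sigma_0\pi_1\sigma_1\cdots\pi_n\sigma_n$, which record every state and action. We write $p\simeq q$ when $p$ and $q$ have the same runs. All of our tests inspect only the current state.

A *weakest precondition* of a test $a$ along an action $\pi$ is a test $b$ with $\pi\cdot a\simeq b\cdot\pi$. KMT requires that $b$ exist and be no larger than $a$ in a subterm ordering. Its *pushback* procedure then rewrites each term as $\sum_i a_i\cdot m_i$ with the $m_i$ test-free. In particular, the action sequences that a term can perform from a given state form a regular language.

### 1.2 An example instance: naturals with a predicate

There are two ways to give $\mathsf{IncNat}$ access to a set $P\subseteq\mathbb N$. One is a test $x\in P$. Its iterated preconditions are $x+n\in P$, and there are infinitely many of them unless $P$ is ultimately periodic. The other is an action $\mathsf{hash}(x)$, which sets $x$ to $1$ if $x\in P$ and to $0$ otherwise.

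The action is also beyond the reach of pushback. If $P$ is not ultimately periodic, then $x:=0\cdot\mathsf{inc}_x^*\cdot\mathsf{hash}(x)\cdot(x>0)$ has a nonregular set of action sequences. Nor can we treat hashing as nondeterministic choice, since

$$x:=0\cdot y:=0\cdot(\mathsf{inc}_x\cdot\mathsf{inc}_y)^*\cdot\mathsf{hash}(x)\cdot\mathsf{hash}(y)\cdot(x>0)\cdot\neg(y>0)$$

has no runs. If we insert one more $\mathsf{inc}_y$ before hashing, the term has a run for almost every $P$. If we then delete the loop, the answer depends on whether $0$ and $1$ lie in $P$.

These turn out to be the only phenomena. For almost every $P$, a program is obstructed only by queries that are forced to coincide and by queries on a computable finite set of arguments. The difficulty is that a run may make unboundedly many queries, and any two of them may coincide.

**Contributions.**

- For copyless string programs with a generic finite-valued hash that overwrites its argument, tracing equivalence reduces effectively to finitely many values of the hash (Theorem 2.2). Over a binary alphabet, no such reduction is elementary (Theorem 2.3).
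- If iterating one fixed sequence of operations gives a test infinitely many preconditions on the values reachable from a constant, then equivalence is undecidable with twelve variables (Theorem 2.4). This gives an exact boundary for commuting operations (Corollary 2.5).
- Tracing equivalence is decidable for copyless uninterpreted programs without equality whose predicates consume their arguments (Corollary 2.8).

**For KAT experts.** Our results concern semantic equivalence, and we give no axiomatization. The decidable theories cannot be brought into KMT by adding tests: supplying the missing preconditions makes them undecidable (Corollary 2.7).

## 2 Case studies

We state the results here and prove the three theorems in §§3–5.

### 2.1 Strings with a hash

Fix a finite nonempty alphabet $\Sigma$, a finite set $D\subseteq\Sigma^*$ with $|D|\ge2$, and a function $f:\Sigma^*\to D$. In the theory $\mathsf{Hash}_f$, variables hold words, and the primitives are:

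- tests $x\in R$, for regular languages $R$;
- *copyless* assignments $(x_1,\dots,x_k):=(w_1,\dots,w_k)$, where the $w_i$ are words over $\Sigma\cup\{x_1,\dots,x_k\}$ and no variable occurs twice in $w_1\cdots w_k$;
- actions $\mathsf{hash}(x)$, which perform $x:=f(x)$.

We write $\simeq_f$ for equivalence in this theory. When $|\Sigma|=1$, it contains $\mathsf{IncNat}$. A *random* $f$ has independent, uniformly distributed values.

A *pattern* is built from words by concatenation and powers $U^n$, where the *parameter* $n$ does not occur in $U$. Parameters range over positive integers. We write $U\approx V$ if $U$ and $V$ denote the same word under every valuation.

We always delete powers of letter-free patterns. The length of a pattern is then strictly increasing in each parameter it contains, so $\approx$-equal patterns contain the same parameters. A pattern with no parameters is *constant*.

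Call $f$ **generic** if, for all nonconstant patterns $U_1,\dots,U_m$ that are pairwise distinct under $\approx$ and all $d_1,\dots,d_m\in D$, some valuation gives $f(U_i)=d_i$ for every $i$.

**Lemma 2.1 (Generic functions exist).** *Almost every $f$ is generic. Every finite table of values extends to a computable generic function.*

*Proof.* See Appendix A. ∎

Tower is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness is with respect to elementary reductions [18].

**Theorem 2.2 (Finite dependence).** *Given terms $p$ and $q$, one can compute, in Tower time and without access to $f$, a Boolean combination $\Phi$ of statements $f(w)=d$ such that:*

1. *for every $f$, if $f$ satisfies $\Phi$ then $p\simeq_f q$;*
2. *for every generic $f$, if $p\simeq_f q$ then $f$ satisfies $\Phi$.*

So $\simeq_f$ is decidable relative to $f$ whenever $f$ is generic. By Lemma 2.1, the probability that $p\simeq_f q$ equals that of $\Phi$, a rational number we can compute. We can also decide whether $p\simeq_f q$ for *all* $f$, since this holds exactly when every table satisfies $\Phi$.

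Some hypothesis on $f$ is needed. If $f$ reports whether its argument has the form $u\#u$, then two variables and one hash encode Post's correspondence problem.

**Theorem 2.3 (Complexity).** *For $\Sigma=D=\{0,1\}$ and random $f$, deciding whether $p\simeq_f q$ has positive probability is Tower-complete.*

### 2.2 Data types with growing preconditions

A *data type* consists of a set $S$, an element $s_0$, finitely many operations $g:S\to S$ that generate $S$ from $s_0$, and finitely many subsets $a\subseteq S$. Its theory has actions $x:=s_0$ and $x:=g(x)$, and tests $x\in a$. We make no computability assumptions.

**Theorem 2.4 (Growing preconditions).** *Suppose that, for some test $a$ and some composite $h$ of operations, there are infinitely many distinct sets $h^{-n}(a)$. Then $p\simeq0$ is undecidable for terms with twelve variables.*

**Corollary 2.5 (Commuting operations).** *Suppose the operations of a data type commute. Equivalence with arbitrarily many variables is decidable if and only if each test has finitely many preimages under composites of operations.*

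*Proof.* If there are finitely many preimages, they partition $S$ into finitely many classes that the operations and tests respect. Equivalence then reduces to a question about finite automata, as in Lemma 3.1.

Conversely, suppose equivalence is decidable. By Theorem 2.4, for each operation $g$ and test $a$ there are $i<j$ with $g^{-i}(a)=g^{-j}(a)$. By commutation, every preimage of $a$ is attained by a composite with bounded exponents. ∎

**Corollary 2.6 (Naturals with a predicate).** *$\mathsf{IncNat}$ with the test $x\in P$ is decidable if and only if $P$ is ultimately periodic.*

*Proof.* An ultimately periodic $P$ is a regular test, so Theorem 2.2 applies, with no hashing involved. Otherwise the sets $\{x: x+n\in P\}$ are pairwise distinct, and Theorem 2.4 applies. ∎

**Corollary 2.7 (Preconditions cannot be added).** *For generic $f$, the theory $\mathsf{Hash}_f$ becomes undecidable if we add weakest preconditions for $\mathsf{hash}$, or if we add copying assignments $y:=x$.*

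*Proof.* Fix $c\in\Sigma$ and $d\in D$. Either extension lets a program branch on $f(x)=d$ while preserving $x$. Genericity, applied to the patterns $c^nc^j$ for $j=0,\dots,m$, shows that $\{i: f(c^i)=d\}$ is not ultimately periodic. Apply Theorem 2.4. ∎

### 2.3 Uninterpreted programs

A *copyless schema* is a KAT term over an uninterpreted first-order signature without equality. Its tests are Boolean flags. It has two kinds of action:

- simultaneous assignments of first-order terms to all variables, using each variable at most once in total;
- actions $b:=Q(x_1,\dots,x_r)$, which evaluate a predicate on distinct variables, store the result in a flag, and reset those variables to a constant.

**Corollary 2.8 (Copyless schemata).** *It is decidable whether two copyless schemata have the same runs in every structure.*

We prove this at the end of §3.

## 3 The decision procedure

We translate equivalence into a path problem (§3.1). We then describe families of paths by expressions called schemes (§§3.2–3.3), and show that schemes of bounded size suffice (§§3.4–3.5).

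### 3.1 Semantics

Fix a set $X$ of $k\ge1$ variables. An *instruction* $I$ consists of a substitution $\theta_I:X\to(\Sigma\cup X)^*$ and finitely many *queries* $(w,d)\in(\Sigma\cup X)^*\times D$. Each variable may occur at most once in all these words together. The instruction checks $f(w)=d$ for each query and then performs the substitution. We call $d$ the *label* of the query. A query is *closed* if it contains no variable, and *open* otherwise.

The composite $IJ$ has substitution $x\mapsto\theta_I(\theta_J(x))$. Its queries are those of $I$, together with $(\theta_I(w),d)$ for each query $(w,d)$ of $J$. It is again an instruction. The open queries of $J$ that become closed are the *seam queries* of the pair.

A *query automaton* is a finite automaton whose transitions carry instructions. The only transition out of its initial state empties every variable. We identify a nonempty path with its composite instruction when convenient. A path is *$f$-correct* if $f(w)=d$ for all its closed queries. Subpaths of $f$-correct paths are $f$-correct, and accepting paths have only closed queries.

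**Lemma 3.1 (Reduction).** *From $p$ and $q$ one can construct, in elementary time, a query automaton $M$ such that for every $f$, we have $p\not\simeq_f q$ exactly when $M$ has an $f$-correct accepting path.*

*Proof.* Replace each state of a run by the truth values of the primitive tests in $p$ and $q$. By induction on $p$, the run belongs to $p$ exactly when the resulting guarded string belongs to the usual regular language of $p$ [11]. The same holds for $q$. Take an automaton for the symmetric difference of the two languages.

Fix a morphism from $\Sigma^*$ to a finite monoid that recognizes all the regular tests. The automaton $M$ stores the image of each variable in its control state, so it can evaluate tests. It empties the variables, appends arbitrary letters to guess an initial state, and then simulates the automaton for the symmetric difference. For $\mathsf{hash}(x)$ it guesses $d$, makes the query $(x,d)$, and assigns $d$ to $x$. ∎

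### 3.2 Shapes and blocks

The *shape* of an instruction is obtained by deleting its closed queries and erasing the letters of $\Sigma$ from the remaining words, keeping labels. Shapes form a finite monoid, and taking shapes respects composition.

Write each $\theta_I(x)$, and each open query word, as $w_0y_1w_1\cdots y_rw_r$ with $y_i\in X$ and $w_i\in\Sigma^*$. The $w_i$ are the *blocks* of $I$. There are at most $3k$ of them, and the shape determines names for them.

A *recipe* is a word over $\Sigma$ and block names in which no name is repeated. For fixed shapes of $I$ and $J$, each block and seam query of $IJ$ is given by a fixed recipe in the blocks of $I$ and $J$. Because instructions are copyless, no name occurs in two of these recipes.

Identify $\Sigma$ with the nonzero digits in base $\beta=|\Sigma|+1$, so that the numerical value $\operatorname{val}(w)$ determines $w$. Put

$$\mu(w)=\begin{pmatrix}\beta^{|w|}&0\\ \operatorname{val}(w)&1\end{pmatrix},\qquad \iota(I)=\bigotimes_{w\text{ a block of }I}\mu(w).$$

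Then $\mu(uv)=\mu(u)\mu(v)$, and $\iota(I)$ is a rational vector of dimension at most $64^k$. Each $\mu(w)$ has an entry $1$, so any multilinear function of some of the block matrices is linear in $\iota(I)$. Hence, for fixed shapes:

> **(Bilinearity)** The vector $\iota(IJ)$ is bilinear in $\iota(I)$ and $\iota(J)$. So is the numerical value of any recipe in the blocks of $I$ and $J$.

In an idempotent shape, call $x$ *persistent* if it occurs in $\theta(x)$, and *transient* otherwise.

**Lemma 3.2 (Idempotent products).** *Let $I_1,\dots,I_z$ have the same idempotent shape. Each assigns words in $\Sigma^*$ to the transient variables; call these its transient outputs. In the product $I_1\cdots I_z$:*

1. *The closed queries are those of the individual $I_t$ and the seam queries of the pairs $I_tI_{t+1}$.*
2. *Each block is a block of $I_1$, a transient output of $I_z$, or a **growing** block. A growing block is a block of $I_1$ extended on one side by an **increment** for each pair $I_tI_{t+1}$ in turn.*

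*Which case applies to a block depends only on the shape. Seam queries and increments are given by fixed recipes in the transient outputs of $I_t$ and the blocks of $I_{t+1}$.*

*Proof.* Put $\varphi(y)=x$ when $y$ occurs in $\theta(x)$. This partial map is idempotent, so it fixes its image. Thus $\theta(x)$ contains a variable only if $x$ is persistent. A persistent $x$ has its sole occurrence in $\theta(x)$.

It follows that open queries contain only transient variables. Likewise, for persistent $x$ we have $\theta_{I_t}(x)=u_txv_t$, where $u_t$ and $v_t$ contain only transient variables. Composing $I_1\cdots I_t$ with $I_{t+1}$ therefore closes the open queries of $I_{t+1}$, replaces the transient outputs, and surrounds the word assigned to $x$ with $\theta_{I_t}(u_{t+1})$ and $\theta_{I_t}(v_{t+1})$. ∎

### 3.3 Schemes

The *type* of a path is the triple of its source, shape, and target. Types form a finite semigroup once we add a zero for mismatched endpoints. *Schemes* are generated by three rules:

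- A transition is a scheme.
- If $F$ and $G$ have matching endpoints and disjoint parameters, then $FG$ is a scheme.
- If $F$ has idempotent type and $n$ is a fresh parameter, then $F^{n+1}$ is a scheme.

Each valuation of the parameters gives a path, called an *instance*. All instances of a scheme have the same type.

The blocks of a scheme are described by patterns. Its closed queries are described by a finite list of labeled patterns, its *slots*. For $FG$, we use the recipes of §3.2, and the slots are those of $F$, those of $G$, and the seam queries. For $F^{n+1}$, we use Lemma 3.2. Each growing block gains the $n$th power of its increment. The slots are those of $F$ and the seam queries between two copies of $F$ with the *same* parameters.

Write $\langle F\rangle$ for the linear span of the vectors $\iota(\rho)$ as $\rho$ ranges over the instances of $F$.

**Definition 3.3 (Covering).** Fix any $f$, not necessarily generic. A scheme $F$ *covers* an $f$-correct path $\rho$ of the same type if:

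- **(C1)** slots of $F$ with $\approx$-equal patterns have equal labels;
- **(C2)** $\iota(\rho)\in\langle F\rangle$;
- **(C3)** whenever $(U,d)$ is a slot of $F$ and $U\approx t(F)$ for a recipe $t$, we have $f(t(\rho))=d$.

Taking $t$ to be a word in (C3) shows that every constant slot agrees with $f$. The path $\rho$ need not be an instance of $F$. The conditions ensure that $F$ can stand in for $\rho$ inside a longer path.

### 3.4 Covering long paths

**Lemma 3.4 (Sequencing).** *If $F$ covers $\rho$, $G$ covers $\tau$, and $\rho\tau$ is $f$-correct, then $FG$, with parameters renamed apart, covers $\rho\tau$.*

*Proof.* Bilinearity gives (C2). It also shows, for recipes $t,t'$ in the blocks of $F$ and $G$, that

$$t(F,G)\approx t'(F,G)\quad\Longrightarrow\quad t(\rho,\tau)=t'(\rho,\tau).\tag{1}$$

Indeed, $\operatorname{val}t-\operatorname{val}t'$ is a bilinear form. Since the parameters are disjoint, it vanishes on all pairs of instances, and hence on $\langle F\rangle\times\langle G\rangle$.

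We claim that every slot $(U,d)$ of $FG$ satisfies

$$U\approx t(F,G)\quad\Longrightarrow\quad f(t(\rho,\tau))=d.\tag{2}$$

Suppose the slot is a seam query with recipe $t'$. By (1), $t(\rho,\tau)=t'(\rho,\tau)$. This word is a closed query of $\rho\tau$ with label $d$, so (2) holds.

Suppose instead that the slot belongs to $F$. Then $U$ contains no parameter of $G$, so the blocks of $G$ named in $t$ are constant. By (1), they equal the corresponding blocks of $\tau$. Substituting them gives a recipe $t_0$ with $U\approx t_0(F)$ and $t_0(\rho)=t(\rho,\tau)$, and (C3) for $F$ applies. Slots of $G$ are symmetric.

A recipe in the blocks of $FG$ expands to a recipe in the blocks of $F$ and $G$. So (2) gives (C3).

For (C1), take two slots with $\approx$-equal patterns. If one is a seam query with recipe $t$, then both labels are $f(t(\rho,\tau))$ by (2). If both belong to $F$, or both to $G$, use (C1) there. Otherwise they share no parameters, so both are constant and agree with $f$. ∎

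**Lemma 3.5 (Iteration).** *Let $\rho_1\cdots\rho_z$ be $f$-correct, where the $\rho_t$ have the same idempotent type and each is covered by a scheme of size at most $s$. Then $\rho_1\cdots\rho_z$ is covered by a scheme whose size is bounded by a fixed elementary function of $s$ and $|M|$.*

*Proof.* We concatenate the covering schemes, erase the loops from this sequence, and insert powers of all short loops in their place. Appendix B gives the construction and verifies (C1)–(C3). ∎

We now use Simon's factorization forest theorem [20]. For any morphism from a free semigroup to a finite semigroup $T$, it gives each nonempty word a factorization tree of height at most $9|T|$. The leaves are letters. Each inner node either has two children, or has children that all map to the same idempotent.

**Corollary 3.6 (Small schemes).** *From $M$ one can compute a bound $B$, a tower of exponentials of elementary height, such that for every $f$, every $f$-correct path is covered by a scheme of size at most $B$.*

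*Proof.* Apply Simon's theorem to the semigroup of types, which has elementary size, and induct on the tree. An $f$-correct transition covers itself. Lemmas 3.4 and 3.5 handle the two kinds of inner node, each at a fixed elementary cost. ∎

### 3.5 Decidability

*Proof of Theorem 2.2.* Construct $M$ by Lemma 3.1. List the schemes of size at most $B$ that lead from the initial state to a final state and satisfy (C1). This condition does not mention $f$, and Lemma A.1(3) decides it in time elementary in $B$. Put

$$\Psi=\bigvee_{F\text{ listed}}\ \ \bigwedge_{(w,d)\text{ a constant slot of }F} f(w)=d,\qquad\Phi=\neg\Psi.$$

If $M$ has an $f$-correct accepting path, then some listed scheme covers it, by Corollary 3.6. So $f$ satisfies $\Psi$.

Conversely, let $f$ be generic and satisfy the disjunct for $F$. By (C1), each $\approx$-class of nonconstant slots has a single label. Genericity gives a valuation under which all these slots agree with $f$. The resulting instance is an $f$-correct accepting path. ∎

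*Proof of Corollary 2.8.* Write first-order terms and atoms in prefix notation. Build $M$ as in Lemma 3.1, but initialize the variables to distinct fresh constants, and keep the flags, initially arbitrary, in the control state. Simulate a predicate action by guessing its result and querying the word $Qx_1\cdots x_r$.

A path is feasible in some structure exactly when it gives no ground atom both truth values: in that case, the term algebra supplies a structure. So the schemata differ in some structure exactly when $M$ has an $f$-correct accepting path for some $f$. By the preceding proof and Lemma 2.1, this holds exactly when $\Psi$ is satisfiable. ∎

## 4 Undecidability

The operations in Theorem 2.4 need not be invertible, and the test need not identify any particular value. We use *pairs* of variables as timers.

*Proof of Theorem 2.4.* A *timer* is a pair of variables. When it holds $(s,s')$, its *life* is the least $n\ge0$ such that exactly one of $h^n(s)$ and $h^n(s')$ lies in $a$. If there is no such $n$, its life is infinite. A program can test whether a timer has *expired*, that is, has life $0$. It can also *tick* the timer by applying $h$ to both variables, which lowers a positive finite life by one.

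Finite lives are unbounded. If they were all at most $b$, then membership in $a,h^{-1}(a),\dots,h^{-b}(a)$ would determine membership in every $h^{-n}(a)$. There would then be only finitely many such sets.

A program can load an arbitrary pair into several timers at once. It resets their first components and applies the same nondeterministically chosen operations to all of them. It then does the same for their second components.

We use six timers: a master $T$, two spares $U$ and $V$, and three clocks $C_0,C_1,C_2$. To *refill* a clock $C$:

1. Load the same arbitrary pair into $C$, $U$, and $V$.
2. Tick $T$ and $U$ together until one expires, and require that both have expired.
3. Exchange the names of $T$ and $V$ in the finite control.

If $T$ has finite life $m$, then some execution of this routine completes. Every execution that completes leaves both $C$ and the new $T$ with life exactly $m$. If $T$ has infinite life, no execution completes.

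Our program loads $T$, checks that it has not expired, and refills the three clocks. This fixes a finite $m\ge1$, which can be arbitrarily large. To *step* a clock, tick it and refill it if it has expired. Its life then cycles through $m,m-1,\dots,1$. For $i=1,2$, let counter $i$ have the value

$$\bigl(\operatorname{life}(C_0)-\operatorname{life}(C_i)\bigr)\bmod m .$$

The counter operations are as follows.

- **Zero test.** Step all three clocks in rounds until $C_0$ is refilled. This preserves both counters. Counter $i$ is zero exactly when $C_i$ is refilled in that last round.
- **Increment.** Step $C_i$, and abort if counter $i$ is now zero.
- **Decrement of a nonzero counter.** Step the two clocks other than $C_i$.

Every completed execution simulates a given two-counter machine faithfully. If the machine halts, then any sufficiently large $m$ gives a completed execution. Kleene's construction turns the finite control into a term $p$, and $p\not\simeq0$ exactly when the machine halts. This is undecidable [14]. ∎

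## 5 Complexity

*Proof of Theorem 2.3.* The upper bound follows from Theorem 2.2. For hardness, put $N_0=1$ and $N_{j+1}=2^{N_j}$. Given $n$ and a deterministic Turing machine, it is Tower-hard to decide whether the machine accepts the empty input within $N_n$ cells [18]. Tower is closed under complement.

We define a relation $R_j$ at each level $j\le n$. For $j<n$, it is binary successor on words of length $N_j$. The relation $R_n$ is the machine's step relation on words of length $cN_n$, with $c$ bits per cell. A finite automaton reading two words in parallel can check each relation.

Call $f$ *right at level $j$* if, for all words $u,v$ of that level's length, $f(uv)=1$ exactly when $(u,v)\in R_j$. The levels concern disjoint finite sets of arguments. So $f$ is right at every level with positive probability.

We build routines $Y_j$ that issue signals to their caller, each using its own variables. If $f$ is right at all levels below $j$, then $Y_j$ can complete, and every completed execution signals exactly $N_j$ times. The routine $Y_0$ signals once. The routine $Y_{j+1}$ uses $Y_j$ to set $x$ to $0^{N_j}$, and then repeats these steps:

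1. Signal, and stop if $x\in1^*$.
2. Use $Y_j$ to write the same arbitrary word of length $N_j$ into $y$ and $z$.
3. Run $(x,y):=(xy,\varepsilon)$, then $\mathsf{hash}(x)$, and require $x=1$.
4. Run $(x,z):=(z,\varepsilon)$.

If $f$ is also right at level $j$, this enumerates the $2^{N_j}$ words in order.

Let $E_j$ use $Y_j$ to guess level-$j$ words $u$ and $v$ in parallel, checking $R_j$ in its finite control. It then hashes $uv$ and completes only if the answer is wrong. Let $G$ use $Y_n$ to write the initial configuration. It follows successors certified by $f$, as in steps 2–4, and completes on reaching an accepting configuration. Put $p=E_0+\dots+E_n+G$, a term of elementary size.

If $f$ is wrong at some level, then $E_j$ has a run for the least such level $j$. If $f$ is right at every level, then no $E_j$ has a run, and $G$ has one exactly when the machine accepts. So $p\simeq_f0$ has positive probability exactly when the machine does not accept. ∎

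## 6 Related work

KMT [6] is the closest work, and the source of our semantics and of $\mathsf{IncNat}$. Its authors observe that particular extensions give counter machines. Theorem 2.4 derives undecidability from the growth of preconditions along a single loop body, and Theorem 2.2 decides theories outside their framework.

Kozen and Mamouras [10] and Pous, Rot, and Wagemaker [15] give general methods for extending Kleene algebra with hypotheses by reducing to regular languages. These methods also prove completeness, which we do not. StacKAT [8] decides input–output equivalence for programs with one stack. Our strings cannot be popped, but we allow any number of them.

Schematic KAT [2] treats uninterpreted programs, whose equivalence is undecidable in general [12]. Mathur, Madhusudan, and Viswanathan [13] decide verification for *coherent* programs, which may recompute a term only while some variable still holds it. They also handle programs that become coherent with finitely many ghost variables. Coherent programs are bisimilar to finite-state systems [5]. These classes allow copying and equality, which we exclude. On the other hand, they exclude even the copyless schema $(x:=c\cdot(x:=g(x))^*\cdot b:=Q(x))^*$, which recomputes unboundedly many forgotten terms. To our knowledge, Corollary 2.8 is new.

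Ginsburg and Goldstine [4] study which unary languages generate all recursively enumerable languages under the AFL operations and intersection. In machine terms, this concerns counters with a positive membership check that also resets them. Our hash reveals both answers. Zetzsche, Kuske, and Lohrey [21] show that every nonregular language generates the arithmetical hierarchy under rational transductions and Boolean operations. They use complementation of the generated languages, which is not available to our programs.

Several of our tools are borrowed. Copyless assignments come from streaming string transducers [1]. The analysis of idempotent loops behind Lemma 3.2 is standard there, as is the simultaneous satisfaction of parametric word inequalities [3]. Lemma A.1(1) is a simple form of known results on word equations with powers [17]. Linear spans as program invariants go back to Karr [9], and numerical encodings of words are used to decide transducer equivalence [19]. Storing counters as differences between wrapping clocks is familiar from hybrid automata [7], and counters with guessed moduli appear in [16]. What we add is the covering relation, which keeps unboundedly many queries consistent, and the construction of reusable timers from an arbitrary test with growing preconditions.

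## 7 Conclusion

The two requirements of pushback play different roles. For data types with commuting operations, decidability with arbitrarily many variables is equivalent to each test having finitely many preconditions. The existence of preconditions, by contrast, is not necessary for decidability: copyless programs can consult a generic oracle, provided that each query consumes its argument.

One case remains open. With noncommuting operations, a test may have infinitely many preconditions even though each single loop body produces only finitely many. Theorem 2.4 does not cover such data types. We also do not know the exact complexity of equivalence for copyless schemata.

## A Genericity proofs

An *exponential sum* is a function $n\mapsto\sum_{i=1}^m c_i\gamma_i^n$ with real $c_i$ and distinct $\gamma_i>0$. By Rolle's theorem and induction, a nonzero exponential sum has at most $m-1$ real zeros.

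**Lemma A.1 (Separating patterns).**

1. *Two patterns in a single parameter, with $r$ powers in total, are either $\approx$-equal or agree at no more than $r+1$ values.*
2. *Given finitely many nonconstant patterns that are pairwise distinct under $\approx$, some valuation makes their values pairwise distinct and longer than any prescribed bound.*
3. *The relation $\approx$ on the slots of a scheme is decidable in elementary time.*

*Proof.* (1) Summing geometric series shows that $\operatorname{val}(u_0v_1^nu_1\cdots v_j^nu_j)$ is an exponential sum. Its bases are among $\beta^{|v_i\cdots v_j|}$ for $1\le i\le j+1$. So the difference of the two values has at most $r+2$ terms.

(2) Fix the parameters one at a time. For each pair of patterns, choose a valuation that separates them and vary only the next parameter. By (1), all but finitely many choices keep the pair distinct under $\approx$. So we can keep all pairs distinct while choosing every parameter as large as we like.

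(3) Two slots have total size $s$ at most exponential in the size of the scheme. Order the parameters so that those of enclosing powers come first. Take a separating valuation, and suppose the parameters before $n$ have values at most $b$. Substituting for every parameter except $n$ and unfolding leaves at most $sb^s$ powers. By (1), we can change $n$ to a value at most $sb^s+2$ and still separate the slots. After at most $s$ steps, all values obey an elementary bound. Exhaustive search therefore decides $\approx$. ∎

*Proof of Lemma 2.1.* Genericity consists of countably many requirements. For each one, Lemma A.1(2) gives infinitely many valuations under which all the words involved are distinct, both within and across valuations. For random $f$, these valuations succeed independently, each with probability $|D|^{-m}$. So almost surely every requirement is met.

The requirements are recursively enumerable, since a valuation witnesses $U\not\approx V$. Start with the given table and treat the requirements in turn. For each, search for a valuation whose words are distinct and not yet assigned, and assign the required values. At stage $i$, also assign a default value to the $i$th word if it has none. This defines a computable generic function. ∎

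## B Iteration proof

*Proof of Lemma 3.5.* Assume $z\ge2$. Let $F_t$ cover $\rho_t$, and put $\rho=\rho_1\cdots\rho_z$. By Lemma 3.4, the scheme $W=F_1\cdots F_z$ covers $\rho$. We replace $W$ by a small scheme $W'$.

**Construction.** The *color* of $F_t$ consists of $F_t$, up to renaming of parameters, together with $t\bmod3$. The number $r$ of colors is elementary in $s$ and $|M|$. A word of colors denotes the product of fresh copies of its schemes.

Form a graph whose vertices are the pairs of consecutive colors in $W$. For each three consecutive colors $A,A',A''$ in $W$, add an edge $(A,A')\to(A',A'')$ labeled $A'$. We identify walks with their labels. A nonempty closed walk at $(A,A')$ begins with $A'$ and ends with $A$.

The word $F_2\cdots F_{z-1}$ is a walk. Repeatedly jumping to the last visit to the current vertex decomposes $W$ as

$$W=A_0\,\ell_1A_1\,\ell_2A_2\cdots\ell_mA_m .$$

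Here $A_0=F_1$, $A_m=F_z$, and $\ell_j$ is a possibly empty closed walk at the vertex $v_j$ given by the colors of $A_{j-1}$ and $A_j$. The $v_j$ are distinct, so $m\le r^2$. Call the $A_j$ the *base factors*.

Put $N=r^2\,64^k$. Let $L_j$ be the product of the powers $c^{n_c+1}$, each with fresh parameters, over all nonempty closed walks $c$ at $v_j$ of length at most $N$. Call the $n_c$ the *new parameters*. Define

$$W'=A_0\,L_1A_1\,L_2A_2\cdots L_mA_m .$$

The base factors keep their parameters. The scheme $W'$ has the type of $\rho$, and its size is elementary in $s$ and $|M|$.

**The slots of $W'$.** A *factor* of $W'$ is a syntactic occurrence of a color. Distinct factors have disjoint parameters. Say that $H$ *precedes* $H'$ if they are consecutive in $W'$, or if they are the last and first factors in the body of a new power. We record two facts.

(a) Each slot of $W'$ is a slot of one factor, or a seam query of a factor and one that it precedes. No slot contains a new parameter. This follows from Lemma 3.2.

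(b) All predecessors of a factor $H$ have the same color, and so do all its successors. These colors occur around the color of $H$ somewhere in $W$. No factor is both a predecessor and a successor of $H$, and $H$ itself is neither. The first two claims follow from the definition of the graph, and the last from the residues mod $3$.

**Condition (C2).** Fix $j$ and write $A=A_j$. We show that $\langle\ell_jA\rangle\subseteq\langle L_jA\rangle$. Bilinearity then gives $\iota(\rho)\in\langle W\rangle\subseteq\langle W'\rangle$.

First, short walks suffice. Let $S_i(v)$ be the sum of the spaces $\langle cA\rangle$ over walks $c$ from $v$ to $v_j$ of length at most $i$. By bilinearity, the family $S_{i+1}$ is determined by the family $S_i$, by a rule independent of $i$. The spaces increase with $i$, and their total dimension is at most $N$. So they are constant from $i=N$ on. Hence $\langle\ell_jA\rangle$ lies in the sum of the spaces $\langle cA\rangle$ over closed walks $c$ at $v_j$ of length at most $N$, including the empty walk.

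Next, let $I$ and $J$ be instructions of our idempotent shape with the same transient outputs. The pairs $IJ$ and $JJ$ have the same increments. So for all $i\ge0$, the blocks of $IJ^i$ are those of $I$, with each growing block extended by the $i$th power of a fixed word. Every coordinate of $\iota(IJ^i)$ is therefore an exponential sum in $i$. A linear form that vanishes on these vectors for all $i\ge2$ also vanishes at $i=0$. Thus

$$\iota(I)\in\operatorname{span}\{\iota(IJ^i): i\ge2\}.\tag{3}$$

Let $c=Ac'$ be a nonempty closed walk at $v_j$. We apply (3) twice.

- Take $I=J$ to be an instance of $c$. This gives $\langle c\rangle\subseteq\langle c^{n+1}\rangle$.
- Take $I$ to be an instance of $A$, and $J=KI$ for an instance $K$ of $c'$. For $i\ge2$, the product $IJ^i=(IK)^iI$ is an instance of $c^{n+1}A$. This gives $\langle A\rangle\subseteq\langle c^{n+1}A\rangle$.

Now work through $L_jA$ from right to left, either deleting each power or replacing it by one copy of its body. The power being treated is always followed by a fresh copy of $A$ outside every new power. So each step yields a subspace of the previous span. It follows that $\langle cA\rangle\subseteq\langle L_jA\rangle$ for every closed walk $c$ at $v_j$ of length at most $N$, as required.

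**Condition (C3).** Let $(U,d)$ be a slot of $W'$ with $U\approx t(W')$. By (a), the blocks named in $t$ contain no new parameter.

Consider a growing block named in $t$. Whether its increment at a pair of factors is empty depends only on their colors, that is, on a vertex. Since the block contains no $n_c$, the increment is empty at every vertex of every walk used in some $L_j$.

Every vertex on a nonempty closed walk at $v_j$ lies on one of length at most $2r^2\le N$. So if such a walk exists, all increments between $A_{j-1}$ and $A_j$ are empty, in both $W$ and $W'$. If no such walk exists, then $\ell_j$ and $L_j$ are both empty, and $W$ and $W'$ have the same increment there.

The blocks that do not grow come from $A_0$ or $A_m$. Hence

$$U\approx t(W')\approx t(W),$$

and these patterns contain only parameters of base factors.

We next find this slot in $W$. By (a), it comes from one factor of $W'$, or from a factor and one that it precedes. Choose a factor, or a consecutive pair, of $W$ with the same colors and with any base factors in the same positions. This is possible for three reasons:

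- A base factor has neighbors of the same colors in $W$ and $W'$.
- Base factors that are consecutive in $W'$ are consecutive in $W$.
- By (b), every other pair of colors also occurs in $W$.

The corresponding slot of $W$ differs from $(U,d)$ only by a renaming of the parameters of non-base factors, and $U$ contains none of these. So $(U,d)$ is a slot of $W$, up to $\approx$. Condition (C3) for $W$ now gives $f(t(\rho))=d$.

**Condition (C1).** Take two slots of $W'$ with $\approx$-equal patterns. If they are constant, both agree with $f$ by (C3). Otherwise they share a parameter, which belongs to some factor $H$. By (a), each slot involves only $H$ and at most one of its neighbors.

By (b), choose an occurrence in $W$ of the color of $H$ with the right neighboring colors. Rename the parameters of $H$ to those of that occurrence. Rename the parameters of every predecessor of $H$ to those of its left neighbor, and the parameters of every successor to those of its right neighbor. This substitution is well defined by (b), and it preserves $\approx$. It turns the two slots into slots of $W$ with unchanged labels. These labels are equal by (C1) for $W$.

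Thus $W'$ covers $\rho$. ∎
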